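# Learning from Group Comparisons: Exploiting Low Rank without a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the prediction of games between two teams of $L$ players chosen from a pool of $n$, when teammates interact through a matrix of rank $k$. The guarantees of Li, Cheng, Fujii, Hsieh and Hsieh for this model depend on parameter norms, and they ask for more than $n^2$ games when the latent vectors have unit length. We give algorithms that use $O(n)$ noisy win/loss outcomes and need no norm, margin or incoherence assumption. For fixed $k$ and $L$, and uniform or independent matchmaking, Kendall's tau error $\epsilon$ is reached from $n\cdot\mathrm{poly}(1/\epsilon)$ games in time polynomial in $n$ and $1/\epsilon$. If the time only has to be polynomial for each fixed $\epsilon$, then $O(n\epsilon^{-1}\log^2(1/\epsilon))$ clean games suffice. This is optimal up to the logarithms for $k\ge2$. It also holds for every known matchmaking distribution of bounded density relative to a product distribution. The main step shows that the outcome of a game, however rare one result is, can be detected by looking at only two of the $2L$ players.

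## 1 Introduction

Online games keep long records of which team won, and little else can be compared from one match to the next. To predict future matches from such records, a model has to account for players who perform unusually well or badly together. Li et al. [20] proposed the Factorization HOI model for this purpose. Each player has a score $w_i$ and a latent vector in $\mathbb R^k$, and the interaction matrix $M$ consists of the inner products of these vectors.

The model has $O(nk)$ parameters, but the known guarantee does not reflect this. Suppose that $\|w\|_2\le B_w$ and $\|M\|_*\le B_M$, and that there are $N$ possible teams. For fixed team size and confidence, Theorems 1–3 of [20] bound the Kendall's tau error after $T$ games by a multiple of

$$
\min\left\{\frac{B_w+B_M\sqrt{\log n}}{\sqrt T},\ \sqrt{\frac{(B_w+B_M\sqrt n)\sqrt N}{T}}\right\}. \tag{1}
$$

With win/loss data there is also an approximation term, which need not vanish. Unit latent vectors give $B_M=n$, so (1) is informative only after more than $n^2$ games. Minimizing the number of errors over all rank-$k$ models needs only linearly many games, but no efficient way to do so is known.

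This leaves a natural question: *can an efficient algorithm learn every low-rank model from linearly many wins and losses?* For fixed rank and team size, our answers are as follows.

- Under uniform or independent matchmaking, $n\cdot\mathrm{poly}(1/\epsilon)/(1-2\rho)^2$ games suffice when outcomes are flipped with known probability $\rho$. The running time is polynomial in this number (Theorem 1).
- Under any known matchmaking distribution of bounded density relative to a product, about $n/\epsilon$ clean games or $n/((1-2\rho)^2\epsilon^2)$ noisy games suffice. The time is polynomial for each fixed $\epsilon$ (Theorem 2).
- In the same setting, and with the same kind of running time, win probabilities under an unknown monotone link can be learned from $n\cdot\mathrm{poly}(k,L,1/\epsilon)$ games (Theorem 3).

These bounds contain no norm, no $N$ and no approximation term. Unlike (1), they assume low rank and restrict the matchmaking. Their constants are very large, so we make no claim of practical efficiency.

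## 2 Problem Setting

Let $L\ge2$, $k\ge1$ and $m=2L$. A game is a tuple $x\in[n]^m$. We call its coordinates *seats*, and the first $L$ seats form the first team. The team score and the score difference are

$$
s(i_1,\dots,i_L)=\sum_a w_{i_a}+\sum_{a,b}M_{i_ai_b},\qquad P(x)=s(x_1,\dots,x_L)-s(x_{L+1},\dots,x_m).
$$

Here $w\in\mathbb R^n$ is arbitrary and $M$ is any symmetric matrix of rank at most $k$. The clean outcome is $f=\operatorname{sgn}P$, with $\operatorname{sgn}0=-1$. Games are drawn independently from a *matchmaking distribution* $D$. The Kendall's tau error of a predictor $r:[n]^m\to[-1,1]$ is

$$
R(r)=\Pr_{X\sim D}[\operatorname{sgn}r(X)\ne f(X)].
$$

The predictor need not be a factorization model.

**Observations.** Each game comes with a result $o\in\{\pm1\}$.

- In the *flip sign model*, $o$ is $f(X)$ flipped independently with a known probability $\rho<1/2$. Exact score differences reduce to $\rho=0$ by taking signs.
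- In the *link model*, $\mathbb E[o\mid X]=F(P(X))$ for an unknown nondecreasing $F:\mathbb R\to[-1,1]$. This includes the logistic model.

**Matchmaking.** We call $D$ *uniform* if it seats $m$ distinct players uniformly at random. It is *independent* if it is a product $\pi_1\otimes\dots\otimes\pi_m$ with arbitrary marginals. It is *$\kappa$-smooth* if $D\le\kappa\pi$ for some product distribution $\pi$. Independent matchmaking is $1$-smooth and uniform matchmaking is $e^m$-smooth.

Numerical inputs to the learner are rational. The letter $C$ and the $O(\cdot)$ notation in the proofs denote absolute constants.

## 3 Related Work

**Learning from group comparisons.** Additive team models are studied in [15, 16], and the closest work to ours is [20]. Its analysis builds on trace-norm matrix completion [21]. Later bounds for the trace norm with side information [18], and max-norm bounds for one-bit completion [6], also measure complexity by a norm. Such bounds control sign errors only when score differences are large relative to that norm.

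**Bounds based on rank.** Counting sign patterns [24] gives margin-free bounds of order $nk$ for matrices [22] and for triplet and quadruplet comparisons [1]. Margin versions of the latter appear in [1, 3]. Lee and Wang [19] obtain nearly linear bounds for tensors under unknown monotone links. The rank-based results concern global minimizers of nonconvex objectives.

The known efficient routes use many more games. Treating $M$ as unstructured gives a halfspace in dimension of order $n^2$ [5]. Efficient completion of tensors of order $q$ uses about $n^{q/2}$ entries [4]. We know of no earlier polynomial-time guarantee with $o(n^2)$ win/loss outcomes that covers all low-rank team models.

**Techniques.** On the Boolean cube, polynomial threshold functions are controlled by their low-degree moments [9, 13]. Lemma 1 is a statement of this type for arbitrary product distributions and arbitrarily rare outcomes. It uses the row reweighting of Cohen et al. [7], in the spirit of Forster [10]. Lemma 4 is a form of semialgebraic regularity [11, 23], which we prove to make the dependence on $k$ explicit.

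Our refinement procedure combines weak regularity [12], cut-norm approximation [2] and the decision-tree potentials of Kearns and Mansour [17]. Conditioning on known features in order to find new ones from low moments is also the strategy of [8] for Gaussian multi-index models.

## 4 Exploiting Low Rank

### 4.1 Detecting the Outcome from Two Seats

Write $M_{ij}=v_i^\top\Sigma v_j$ with $v_i\in\mathbb R^k$ and $\Sigma$ diagonal, and put $z_i=(w_i+M_{ii},v_i)\in\mathbb R^{k+1}$. Call a function of $m$ vectors *pairwise* if it is a sum of terms, each depending on at most two of the vectors and affine in each of them. Then $P(x)$ is a pairwise function of $z_{x_1},\dots,z_{x_m}$.

Its sign, however, is a tensor of order $m$. A general tensor, such as a parity, can be independent of every two seats. Our key lemma rules this out, even when the vectors have widely different scales.

**Lemma 1.** *Let $v_0\in(0,1]$. To each finitely supported law on $\mathbb R^{k+1}$ one can attach a list of at most $J$ functions with values in $[-1,1]$, depending only on the law, $m$ and $v_0$, with the following property.*

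*Let $Z_1,\dots,Z_m$ be independent and finitely supported, and let $g=F(P(Z))$, where $P$ is pairwise and $F:\mathbb R\to[-1,1]$ is nondecreasing. If $\operatorname{Var}g\ge v_0$, then for some $a\ne b$ and some $\phi,\phi'$ in the lists of $Z_a,Z_b$,*

$$
|\operatorname{Cov}(g,\phi(Z_a)\phi'(Z_b))|\ge\gamma\operatorname{Var}g .
$$

*(a) One can take $J,1/\gamma\le(kL/v_0)^C$.*

*(b) For $F=\operatorname{sgn}$, one can take $J,1/\gamma\le L^{Ck^4}$, independently of $v_0$.*

The independence of $v_0$ in (b) is the source of the fast rate.

### 4.2 Refining a Partition of the Players

Let $\Pi$ be a partition of the players. A *cell* is a product of $m$ classes of $\Pi$. We use the following notation for the two observation models.

| Model | $Y$ | $g=\mathbb E[Y\mid X]$ | $\sigma^2$ | Constants $J,\gamma$ |
|---|---|---|---|---|
| Flip sign | $o/(1-2\rho)$ | $f$ | $(\rho+\epsilon)/(1-2\rho)^2$ | Lemma 1(b) |
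| Link | $o$ | $F(P)$ | $1$ | Lemma 1(a), $v_0=\epsilon/2$ |

Put $\theta=\gamma/(2m^2J^2)$ and $\alpha=\theta/2000$. We use the deterministic polynomial-time algorithm of Alon and Naor [2]. Given a matrix $A$, it finds sign vectors $u,u'$ for which $u^\top Au'$ is at least $0.03$ times its maximum over all sign vectors.

One **round** takes $\Pi$ and a fresh batch of games, with empirical mean $\hat{\mathbb E}$, and does the following.

1. Consider the functions $r$ that are constant on cells and take values in a grid of $[-1,1]$ with mesh $\alpha\epsilon$. Choose one minimizing $\max_c\hat{\mathbb E}[(Y-r)c]$, where $c$ ranges over assignments of signs to the cells.
2. For every $c$ and every two seats $a<b$, apply the Alon–Naor algorithm to the bilinear form $\hat{\mathbb E}[(Y-r)\,c\,u(X_a)u'(X_b)]$ in $u,u'\in\{\pm1\}^n$. Keep the best result, and write $\xi=u(X_a)u'(X_b)$.
3. Split each class of $\Pi$ according to $u$ and $u'$. Return the new partition and $r$.

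The algorithm never computes the latent vectors or the lists of Lemma 1.

### 4.3 Sample Complexity Analysis

Throughout, $\epsilon,\delta\in(0,1/2)$. All proofs are in the appendix. Our first algorithm grows a tree by running a round separately inside each cell.

**Theorem 1 (Polynomial time).** *Assume the flip sign model and uniform or independent matchmaking. The marginals need not be known. There is an exponent $A\le L^{Ck^4}$ and an algorithm that uses*

$$
T\le\frac{(n+\log(1/\delta))\,(2/\epsilon)^{A}}{(1-2\rho)^2}
$$

*games, runs in time polynomial in this bound, and returns $r$ with $R(r)\le\epsilon$ with probability at least $1-\delta$.*

Pooling the games of all cells improves the dependence on $\epsilon$, at the cost of enumerating the signs $c$. A preprocessing step then handles general smooth matchmaking.

**Theorem 2 (Fast rate).** *Assume the flip sign model and $D\le\kappa\pi$, where $D$, $\kappa$ and the product distribution $\pi$ are given to the learner. There is an algorithm that uses*

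$$
T\le L^{Ck^4}\,(n+\log(1/\delta))\,\frac{\rho+\epsilon}{(1-2\rho)^2\epsilon^2}\,\log^2\frac e\epsilon
$$

*games and returns $r$ with $R(r)\le\epsilon$ with probability at least $1-\delta$.*

*Its running time is a function of $(k,L,\epsilon,\kappa)$ times a polynomial, of absolute degree, in $T$ and the size of the input. In general $D$ is given as a table with $n^m$ entries. For uniform or independent matchmaking only the marginals are needed.*

For fixed $k$ and $L$, and up to logarithms, the error is thus $n/T$ for clean outcomes and $\sqrt{n/T}/(1-2\rho)$ for noisy ones. The next bound is polynomial in all parameters.

**Theorem 3 (Unknown link).** *Assume the link model and the matchmaking assumptions of Theorem 2. There is an algorithm, with running time of the form stated there, that uses*

$$
T\le(n+\log(1/\delta))\,(kL/\epsilon)^C
$$

*games and returns $r$ with $\mathbb E_D(r-F(P))^2\le\epsilon$ with probability at least $1-\delta$.*

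Finally, we show that the clean rate is nearly optimal and that a norm bound cannot replace the rank assumption.

**Proposition 1.** *Assume uniform matchmaking, and let the learner see exact score differences.*

*(a) Let $\epsilon\le1/72$ and $n\ge L/\epsilon$. A learner with $\mathbb ER\le\epsilon$ on all models of rank at most two needs $T>n/(144L^2\epsilon)$.*

*(b) Let $L=2$, $B_M>0$ and $T\le n(n-1)/40$. Every learner has $\mathbb ER\ge0.4$ on some model of unrestricted rank with $w=0$, $M\succeq0$ and $\|M\|_*\le B_M$.*

By (b), a bound such as (1) for exact scores requires an additional assumption that separates the score differences from zero.

## 5 Conclusion

At fixed rank and team size, and under the matchmaking assumptions above, low-rank interactions can be learned efficiently from linearly many noisy wins and losses without a margin. Two questions remain open. One is whether a single algorithm can have both the running time of Theorem 1 and the rate of Theorem 2. The other is how many games an efficient learner needs under arbitrary unknown matchmaking.

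## 6 Appendix: Proofs

Write $p=k+2$ for the dimension of the space of affine functions on $\mathbb R^{k+1}$. A function of two vectors is *bi-affine* if it is affine in each.

### 6.1 Proof of Lemma 1

We start from a known reweighting result.

**Lemma 2 ([7, Theorem 2]).** *For any matrix $A$ with $p$ columns and any positive numbers $u_i$, there is a diagonal matrix $W$ with entries in $[0,1]$ such that row $i$ of $WA$ has leverage score at most $u_i$, and $\sum_{i:W_{ii}\ne1}u_i\le p$.*

Let $\pi_a$ be the law of $Z_a$ and $\pi$ the product of these laws. Fix $\zeta\in(0,1/4]$ and put $\Lambda=p/\zeta$. Apply Lemma 2 to the rows $\sqrt{\pi_a(z)}\,(1,z)$, with $u_z=\Lambda\pi_a(z)$. This gives weights $\omega_a(z)\in[0,1]$ with $\pi_a(\omega_a\ne1)\le\zeta$ such that every affine $h$ satisfies

$$
\|\omega_ah\|_\infty^2\le\Lambda\,\mathbb E_\pi(\omega_ah)^2,\qquad\text{and hence}\qquad\|\omega_ah\|_\infty\le\Lambda\,\mathbb E_\pi|\omega_ah|. \tag{2}
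$$

Let $\nu_a$ be the law proportional to $\omega_a\pi_a$, and let $\nu$ be the product of these laws. Both $\nu_a$ and $\pi_a$ dominate $\omega_a\pi_a$, so their total variation distance is at most $\zeta$.

Under $\nu$, a pairwise function $G$ has a Hoeffding decomposition $G=\sum_{|S|\le2}G^S$ with at most $m^2$ terms. Each $G^S$ is multilinear in the vectors $Z_a-\mathbb E_\nu Z_a$, $a\in S$. It is a signed sum of at most four conditional expectations of $G$, so

$$
\mathbb E_\nu|G^S|\le4\,\mathbb E_\nu|G|. \tag{3}
$$

**Proof (of Lemma 1(a)).** Take $\zeta=v_0/(128m^3)$. Then $\operatorname{Var}_\nu g\ge v_0-4m\zeta\ge3v_0/4$. In particular $B:=\mathbb E_\nu|P-\mathbb E_\nu P|$ is positive.

On the support, each event $\{g>u\}$ has the form $\{P>t\}$. If its $\nu$-probability $q_u$ lies in $(0,1)$, then

$$
\operatorname{Cov}_\nu(\mathbf 1_{g>u},P)=q_u(1-q_u)\big(\mathbb E_\nu[P-t\mid P>t]+\mathbb E_\nu[t-P\mid P\le t]\big)\ge q_u(1-q_u)\frac B2,
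$$

because the bracket is at least $\mathbb E_\nu|P-t|\ge B/2$. With $g'$ an independent copy of $g$,

$$
\int_{-1}^1q_u(1-q_u)\,du=\tfrac12\mathbb E_\nu|g-g'|\ge\tfrac12\operatorname{Var}_\nu g.
$$

Integrating over $u$ gives $\operatorname{Cov}_\nu(g,P)\ge3v_0B/16$. By (3), applied to $P-\mathbb E_\nu P$, some nonempty $S$ satisfies

$$
\mathbb E_\nu[gP^S]\ge\frac{3v_0}{64m^2}\,\mathbb E_\nu|P^S|>0 .
$$

Now change the laws of the seats outside $S$ from $\nu_a$ back to $\pi_a$. The left side moves by at most $2m\zeta\,\mathbb E_\nu|P^S|$. So $U=P^S\prod_{a\in S}(\omega_a/\mathbb E_\pi\omega_a)$ satisfies

$$
\mathbb E_\pi[gU]\ge\frac{v_0}{32m^2}\,\mathbb E_\pi|U|>0.
$$

Take an $L^2(\pi_a)$-orthonormal basis of $\{\omega_ah:h\text{ affine},\ \mathbb E_\pi\omega_ah=0\}$. By (2) its elements are bounded by $\sqrt\Lambda$. Let the list of $Z_a$ consist of these elements divided by $\sqrt\Lambda$, together with the constant $1$.

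The function $U$ is a combination of at most $p^2$ mean-zero products $\phi(Z_a)\phi'(Z_b)$, with coefficients of size at most $\Lambda^2\mathbb E_\pi|U|$. One product therefore has covariance with $g$ of size at least $\gamma:=v_0/(32m^2p^2\Lambda^2)$. Since $\operatorname{Var}g\le1$, this proves (a). ∎

Part (b) needs two more lemmas, whose proofs follow it.

**Lemma 3 (Rare outcomes change a pair marginal).** *There is $\eta\ge(mp)^{-C}$, depending only on $m$ and $p$, with the following property. Let $Q$ be pairwise and nowhere zero on the support of $\pi$. Suppose $0<\pi(Q<0)\le\eta$, and let $\lambda=\pi(\cdot\mid Q<0)$. Then there are seats $a\ne b$ and bi-affine functions $G_1,G_2$ of $(Z_a,Z_b)$ such that $A=\{G_1>0,\ G_2>0\}$ satisfies $|\lambda(A)-\pi(A)|>\eta$.*

**Lemma 4 (One partition for all bi-affine functions).** *Let $\eta\in(0,1/2)$. The support of each finitely supported law on $\mathbb R^{k+1}$ has a partition into at most $\eta^{-Cp^3\log p}$ parts, depending only on the law and $\eta$, with the following property. For any two such laws and any bi-affine $G$, the products of parts that meet both $\{G>0\}$ and $\{G\le0\}$ have total product measure at most $\eta$.*

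**Proof (of Lemma 1(b)).** Take $\eta$ from Lemma 3. Each list consists of the list from (a) with $v_0=\eta$, together with the indicators of the parts from Lemma 4 with parameter $\eta/4$. The number of parts is at most $K=(mp)^{O(p^3\log p)}\le L^{O(k^4)}$.

Let $\mu>0$ be the probability of the rarer sign, so that $\operatorname{Var}g=4\mu(1-\mu)$. If $\mu>\eta$, part (a) applies.

Otherwise choose $t_0>0$ below all positive values of $P$. The rarer sign occurs exactly on $\{Q<0\}$ for one of the functions $Q=\pm(P-t_0)$. Let $A$ be the set from Lemma 3. By Lemma 4, there are unions of products of parts with $A^-\subseteq A\subseteq A^+$ and $\pi(A^+\setminus A^-)\le\eta/2$.

If $\lambda(A)>\pi(A)+\eta$, then $\lambda(A^+)>\pi(A^+)+\eta/2$. In the opposite case, $\lambda(A^-)<\pi(A^-)-\eta/2$. Either way, some product of parts $I$ has $|\lambda(I)-\pi(I)|\ge\eta/(2K^2)$, and

$$
|\operatorname{Cov}(g,\mathbf 1_I)|=2\mu\,|\lambda(I)-\pi(I)|\ge\frac{\eta}{4K^2}\operatorname{Var}g .\qquad∎
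$$

**Proof (of Lemma 3).** Take $\zeta=1/(4m)$, so that $\Lambda=4mp$. Put

$$
\beta=\frac1{12m^2\Lambda^2},\qquad q=\frac{\beta}{16m^2\Lambda},\qquad\eta=\frac{c_0\beta q}{m^{10}\Lambda},\qquad\iota=\frac\eta\beta,
$$

where $c_0>0$ is a small absolute constant. Suppose that all sets of the stated form have $|\lambda(A)-\pi(A)|\le\eta$. We will truncate $Q$ so that its means under $\lambda$ and $\pi$ are forced to be both close and far apart. Write $[y]_B=\min\{\max\{y,0\},B\}$.

*Step 1: a reference point.* Let $\bar z_a=\mathbb E_\nu Z_a$. We claim that every pairwise $G$ satisfies

$$
G(\bar z)<0\quad\Longrightarrow\quad\pi(G<0)>\beta. \tag{4}
$$

Apply (2) in each argument of each $G^S$, and then use (3). This gives $|G|\prod_a\omega_a\le4m^2\Lambda^2\,\mathbb E_\nu|G|$ on the support. Also $d\nu/d\pi\le\frac43\prod_a\omega_a$. If $\pi(G<0)\le\beta$, the negative part of $G$ therefore has $\mathbb E_\nu G_-\le\frac49\mathbb E_\nu|G|$. Then $G(\bar z)=\mathbb E_\nu G\ge0$, which proves (4).

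Let $Q_S$ be $Q$ with all arguments outside $S$ set to their reference values. Since $Q$ is pairwise,

$$
Q=\sum_{a<b}Q_{ab}-(m-2)\sum_aQ_a+\binom{m-1}2Q_\emptyset. \tag{5}
$$

Choose $t$ with $\pi(Q>t)\le q\le\pi(Q\ge t)$. It is positive because $\pi(Q>0)\ge1-\eta>q$. Freeze the arguments in $S$, apply (4) to $Q$ and to $t-Q$, and average over the frozen values. This gives

$$
\pi(Q_S<0)\le\iota,\qquad\pi(Q_S>t)\le\frac q\beta=\frac1{16m^2\Lambda}. \tag{6}
$$

In particular $0\le Q_\emptyset\le t$. Let $E_0$ be the event that $Q_S<0$ for some $S$ with $|S|\le2$. By (6) and our supposition, $E_0$ has probability at most $2m^2\iota$ under both $\pi$ and $\lambda$.

*Step 2: a single seat is rarely very large.* Fix $a$. Put $E_a=\{Q_a>8m^2t\}$ and

$$
H=\mathbf 1_{E_a}\sum_{b\ne a}[Q_{ab}/Q_a]_{2\Lambda}.
$$

For $0\le u<2\Lambda$, the $b$-th term exceeds $u$ exactly on $E_a\cap\{Q_{ab}>uQ_a\}$, which is a set of the stated form. Integrating over $u$ gives $|\mathbb E_\lambda H-\mathbb E_\pi H|\le2m\Lambda\eta$.

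To bound $\mathbb E_\pi H$, fix a value of $Z_a$ in $E_a$. Then $h=Q_{ab}/Q_a$ is affine in $Z_b$, and $h(\bar z_b)=1$. Thus $\mathbb E_\pi\omega_bh=\mathbb E_\pi\omega_b$. The number $y=\mathbb E_\pi\omega_bh_+$ therefore satisfies $y\ge\mathbb E_\pi\omega_b$ and $\mathbb E_\pi\omega_b|h|\le2y$. By (2),

$$
\frac{\mathbb E_\pi\omega_b}{y}\,\omega_bh_+\le[h]_{2\Lambda}.
$$

The left side has mean $\mathbb E_\pi\omega_b\ge1-\zeta$. Summing over $b$ gives

$$
\mathbb E_\pi H\ge(m-\tfrac54)\,\pi(E_a).
$$

Under $\lambda$ we have $Q<0$. Suppose that $E_a$ holds, that $E_0$ fails, and that $Q_b\le t$ for all $b\ne a$. Then (5) gives $\sum_{b\ne a}Q_{ab}\le(m-2)Q_a+m^2t$, so $H\le m-\frac{15}8$.

By our supposition, independence under $\pi$, and (6),

$$
\lambda(E_a\cap\{Q_b>t\})\le\frac{\pi(E_a)}{16m^2\Lambda}+\eta.
$$

Since $H\le2m\Lambda$ always, and $\lambda(E_a)\le\pi(E_a)+\eta$, we obtain

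$$
\mathbb E_\lambda H\le(m-\tfrac{15}8+\tfrac18)\,\pi(E_a)+O(m^3\Lambda\iota).
$$

Comparing the two bounds shows that $\pi(E_a)=O(m^3\Lambda\iota)$. Hence $E=E_0\cup E_1\cup\dots\cup E_m$ has probability $O(m^4\Lambda\iota)$ under both laws.

*Step 3: truncation.* Define

$$
\widetilde Q=\sum_{a<b}[Q_{ab}]_{8m^4t}-(m-2)\sum_a[Q_a]_{8m^2t}+\binom{m-1}2Q_\emptyset .
$$

Then $|\widetilde Q|=O(m^6t)$. Integrating level sets again gives $|\mathbb E_\lambda\widetilde Q-\mathbb E_\pi\widetilde Q|=O(m^6\eta t)$.

Outside $E$ we have $\widetilde Q\le Q$, with equality unless some $Q_{ab}$ exceeds $8m^4t$. In that case $\widetilde Q\ge8m^4t-8m^3(m-2)t\ge t$. So $\min\{Q,t\}\le\widetilde Q\le Q$ outside $E$. Using $\pi(Q<0)\le\eta$ and $\pi(Q\ge t)\ge q$, we get

$$
\mathbb E_\lambda\widetilde Q\le O(m^{10}\Lambda\iota)\,t,\qquad\mathbb E_\pi\widetilde Q\ge qt-O(m^{10}\Lambda\iota)\,t .
$$

It follows that $q=O(m^{10}\Lambda\iota)=O(c_0q)$. This is a contradiction for small $c_0$. ∎

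**Proof (of Lemma 4).** Take $\zeta=1/4$ and $\Lambda=4p$. Let $\Phi(z)$ be the vector of values of an orthonormal basis of $\{\omega h:h\text{ affine}\}$. By (2), $\|\Phi\|_2\le\sqrt\Lambda$. Partition the support into at most $(C\Lambda)^p$ parts, on each of which $\Phi$ has diameter at most $1/(8\sqrt\Lambda)$ and $\mathbf 1_{\omega=1}$ is constant.

For two laws and a bi-affine $G$, write $\omega\omega'G=\Phi^\top B\Phi'$. If $B=0$, then $G$ vanishes on the products of parts where $\omega=\omega'=1$. These have measure at least $9/16$.

Otherwise scale $G$ so that $\|B\|_F=1$. Then $\Phi^\top B\Phi'$ has second moment $1$ and absolute value at most $\Lambda$. Its absolute value thus exceeds $1/2$ with probability at least $3/(4\Lambda^2)$. It varies by at most $1/4$ on a product of parts. So $G$ has constant sign on each product that meets this event.

In both cases the sign is constant on products of total measure at least $3/(4\Lambda^2)$. Repeat the construction inside every part, with its conditional law, to depth $\lceil2\Lambda^2\log(1/\eta)\rceil$. The remaining measure is at most $\eta$, and the number of parts is as stated. ∎

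### 6.2 Proof of Theorem 1

We first analyze one round, in the generality needed for all three theorems. Let $D_0$ be a law whose density with respect to a product law $\pi$ is constant on the cells of $\Pi$. A subscript $0$ refers to $D_0$. Put

$$
V=\mathbb E_0\operatorname{Var}_0(g\mid\text{cell}),\qquad\Gamma(\xi)=\mathbb E_0|\operatorname{Cov}_0(g,\xi\mid\text{cell})|.
$$

**Lemma 5 (One round).** *(i) If $V\ge\epsilon$, then $\Gamma(\xi)\ge\theta V$ for some $\xi=u(X_a)u'(X_b)$ with $a\neq b$ and $u,u'\in\{\pm1\}^n$. Splitting by any $u,u'$ lowers $V$ by at least $\Gamma(\xi)^2$.*

*(ii) Suppose that*

$$
|\mathbb E_D[g^j\psi]-\mathbb E_0[g^j\psi]|\le\alpha\epsilon/10\qquad(j=0,1,2) \tag{7}
$$

*whenever $|\psi|\le1$ and $\psi$ is constant on the cells obtained by splitting $\Pi$ by two sign vectors. Suppose also that the batch size is at least*

$$
T_0=\frac{C\sigma^2}{\alpha^2\epsilon^2}\Big(n+|\Pi|^m\log\frac1{\alpha\epsilon}+\log\frac1{\delta'}\Big). \tag{8}
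$$

*Then, with probability at least $1-\delta'$, the round returns $r$ with $\mathbb E_D(g-r)^2\le2\max\{V,\epsilon\}$. On the same event, if $V\ge\epsilon$, it selects $\xi$ with $\Gamma(\xi)\ge\theta V/50$.*

**Proof.** (i) Given a cell, the seats are independent, and the law of seat $a$ depends only on $a$ and its own class. So the lists of Lemma 1, padded with zeros, can be joined across classes into functions $\phi_{a,1},\dots,\phi_{a,J}:[n]\to[-1,1]$.

Cells of variance at least $\epsilon/2$ contribute at least $V/2$ to $V$. By Lemma 1,

$$
\sum_{a<b}\sum_{j,j'}\Gamma\big(\phi_{a,j}(X_a)\phi_{b,j'}(X_b)\big)\ge\gamma V/2.
$$

One term is at least $\theta V$. It is convex in each factor, so both factors can be replaced by sign vectors.

The function $\xi$ is constant on the new cells and has conditional variance at most $1$. By Cauchy–Schwarz, the split lowers $V$ by at least $\mathbb E_0\operatorname{Cov}_0(g,\xi\mid\text{cell})^2\ge\Gamma(\xi)^2$.

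(ii) In both models, $\operatorname{Var}(Y\mid X)\le4\sigma^2$, $|Y|\le\sigma^2/\epsilon$ and $\sigma^2\ge\epsilon$. Hence $(Y-r)c\xi$ is bounded by $2\sigma^2/\epsilon$ and has second moment at most $4\sigma^2+\mathbb E_D(g-r)^2$. Bernstein's inequality and a union bound over all $(r,c,\xi)$ give, with probability at least $1-\delta'$,

$$
|\hat{\mathbb E}[(Y-r)c\xi]-\mathbb E_D[(g-r)c\xi]|\le\alpha\big(\epsilon+\mathbb E_D(g-r)^2\big).
$$

Let $\bar g=\mathbb E_0[g\mid\text{cell}]$, $\Delta(r)=\mathbb E_0|\bar g-r|$ and $W=\max\{V,\epsilon\}$. We have $\mathbb E_0(g-r)^2\le V+2\Delta(r)$. With (7), this gives

$$
|\hat{\mathbb E}[(Y-r)c\xi]-\mathbb E_0[(g-r)c\xi]|\le\alpha(3W+2\Delta(r)). \tag{9}
$$

Take $\xi=1$ and note that $\max_c\mathbb E_0[(g-r)c]=\Delta(r)$. The grid function nearest to $\bar g$ has objective at most $5\alpha W$ in step 1. The chosen $r$ thus satisfies $\Delta(r)\le8\alpha W+2\alpha\Delta(r)$, so $\Delta(r)\le10\alpha W$. By (7), $\mathbb E_D(g-r)^2\le2W$.

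For this $r$, (9) shows that every objective in step 2 is within $15\alpha W$ of $\mathbb E_0[c\operatorname{Cov}_0(g,\xi\mid\text{cell})]$. If $V\ge\epsilon$, then by (i) the selected $\xi$ satisfies

$$
\Gamma(\xi)\ge\big(0.03(\theta-15\alpha)-15\alpha\big)V\ge\theta V/50.\qquad∎
$$

**Proof (of Theorem 1).** It suffices to reach error $18\sqrt\epsilon$ and then rescale $\epsilon$. Let $\pi=D$ for independent matchmaking, and let $\pi$ be uniform on $[n]^m$ otherwise. Put $\ell=\lceil5000\theta^{-2}\log(1/\epsilon)\rceil$ and $p_0=\epsilon\,4^{-m\ell}$.

Suppose first that matchmaking is uniform and $n<10m^2/(\alpha\epsilon p_0)$. Then $n^m\le(2/\epsilon)^{L^{O(k^4)}}$. With $O(n^m\log(n^m/\delta)/(1-2\rho)^2)$ samples, a majority vote for each possible game is correct everywhere with probability $1-\delta$. We exclude this case from now on.

Grow a tree of product sets, which we call boxes, starting from $[n]^m$. Draw fresh games at each level $0,\dots,\ell$. In each box, run a round with the trivial partition on the games that fall in the box. Below level $\ell$, intersect the box with the at most $4^m$ new cells to form its children. At level $\ell$, keep the returned constant $r$ as the prediction. A box that receives fewer than $T_0$ games is left unsplit, with prediction $0$.

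Call a box *heavy* if its $\pi$-measure is at least $p_0$. The other boxes have total measure at most $\epsilon$ at each level. In a heavy box, take $D_0$ to be the conditional law under $\pi$, which is a product. Condition (7) is trivial for independent matchmaking. For uniform matchmaking it holds because a repeated player has conditional probability at most $m^2/(2np_0)$.

In both cases $D\le2\pi$, and heavy boxes have $D$-measure at least $p_0/2$. Take $\delta'=\delta/(2(\ell+1)4^{m\ell})$ and draw $CT_0/p_0$ games per level. By a Chernoff bound and Lemma 5, with probability at least $1-\delta$ every heavy box receives $T_0$ games and its round succeeds.

Let $V_B=\operatorname{Var}_\pi(f\mid B)$, and let $\Psi=\sum_B\pi(B)\sqrt{V_B}$, summed over a level. For a box with $V_B>0$, let $\lambda_\pm$ be the law of the child box given $f=\pm1$. Splitting $B$ multiplies its contribution to $\Psi$ by

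$$
\sum_{B'}\sqrt{\lambda_+(B')\lambda_-(B')}\le1-\tfrac12\mathrm{TV}(\lambda_+,\lambda_-)^2 .
$$

Inside $B$ we have $\operatorname{Cov}(f,\xi)=\frac12V_B(\mathbb E[\xi\mid f=1]-\mathbb E[\xi\mid f=-1])$. So the total variation distance is at least $\theta/50$ when $B$ is heavy and $V_B\ge\epsilon$. All other boxes together contribute at most $2\sqrt\epsilon$. Therefore

$$
\Psi_{j+1}-2\sqrt\epsilon\le(1-\theta^2/5000)(\Psi_j-2\sqrt\epsilon),
$$

and $\Psi_\ell\le3\sqrt\epsilon$.

A wrong sign implies $(f-r)^2\ge1$. Using Lemma 5, $D\le2\pi$ and $V_B\le\sqrt{V_B}$, we conclude that

$$
R(r)\le2\Big(\epsilon+\sum_B2\pi(B)(V_B+\epsilon)\Big)\le18\sqrt\epsilon .
$$

The number of games is $C(\ell+1)T_0/p_0$, which has the stated form. Every round has a single cell, so the running time is polynomial. ∎

### 6.3 Proof of Theorem 2

The next lemma makes smooth matchmaking look independent inside cells. It uses no game outcomes.

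**Lemma 6.** *Given $D\le\kappa\pi$, an integer $K$ and $\eta>0$, one can compute a partition $\Pi_0$ with the following property. Let $d=dD/d\pi$, and let $D_0$ have density $\mathbb E_\pi[d\mid\text{cell of }\Pi_0]$. Then $|\mathbb E_D\psi-\mathbb E_0\psi|\le\eta$ whenever $|\psi|\le1$ and $\psi$ is constant on the cells of the common refinement of $\Pi_0$ with some partition into at most $K$ classes.*

*The size of $\Pi_0$ is bounded by a function of $(m,\kappa,K,\eta)$. The time is such a function times a polynomial in the size of the input.*

**Proof.** Start with the trivial partition. Let $A_a$ be the orthogonal projection in $L^2(\pi)$ that averages seat $a$ within its current class. Define

$$
\Theta_a=\max\big\{\mathbb E_\pi[(d-A_ad)\,u(X_a)\,b(X)]:\ |u|\le1,\ |b|\le1,\ A_ab=b\big\}.
$$

The values of $b$ are indexed by the class in seat $a$ and the players in the other seats. So $\Theta_a$ is the maximum of an explicit bilinear form over sign vectors.

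If the Alon–Naor algorithm finds a value above $0.03\eta/(mK)$ for some $a$, split the partition by its vector $u$. By Cauchy–Schwarz, $\|A_ad\|_2^2$ grows by at least the square of that value. None of the other such norms decreases. Since $\sum_a\|A_ad\|_2^2\le m\kappa$, the process stops after $O(m^3\kappa K^2/\eta^2)$ splits. At that point $\Theta_a\le\eta/(mK)$ for all $a$.

The projections commute, so

$$
\mathbb E_D\psi-\mathbb E_0\psi=\sum_a\mathbb E_\pi[(d-A_ad)\,A_1\cdots A_{a-1}\psi].
$$

The last factor is a sum of at most $K$ functions $\mathbf 1_I(X_a)b_I(X)$ with $|b_I|\le1$ and $A_ab_I=b_I$. Hence the right side has absolute value at most $K\sum_a\Theta_a\le\eta$. ∎

**Proof (of Theorem 2).** It suffices to reach error $O(\epsilon)$ and then rescale. Put $\ell=\lceil10^4\theta^{-2}\log(e/\epsilon)\log(4/\epsilon)\rceil$. The algorithm starts from a partition $\Pi_0$, runs $\ell+1$ rounds with $\delta'=\delta/(\ell+1)$, and outputs the last $r$.

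*Choice of $\Pi_0$.* Let $\eta=\alpha\epsilon/50$. Iterate Lemma 5(i) under $\pi$, starting from the trivial partition and with $(\eta/\kappa)^2$ in place of $\epsilon$. This shows that there is a partition with at most $K_*$ classes whose cell average $g_*$ satisfies $\mathbb E_\pi|g-g_*|\le\eta/\kappa$. The bound $K_*$ depends only on $(k,L,\epsilon,\kappa)$, and the learner needs only this bound.

Compute $\Pi_0$ by Lemma 6 with $K=4^{\ell+1}K_*$. Both $D$ and $D_0$ are at most $\kappa\pi$, and $|g^j-g_*^j|\le2|g-g_*|$ for $j\le2$. Applying Lemma 6 to $g_*^j\psi$ bounds the left side of (7) by $5\eta$. So (7) holds in every round.

For independent matchmaking we instead take $\Pi_0$ trivial and $D_0=D$. For uniform matchmaking with $n\ge10m^2/(\alpha\epsilon)$, we take $\Pi_0$ trivial and $D_0$ uniform on $[n]^m$. In these cases (7) holds directly.

*Progress.* Assume that all rounds succeed, which happens with probability at least $1-\delta$. Let $\mathcal H$ be the conditional entropy of $f$ given the cell, under $D_0$.

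Consider a cell in which the rarer sign has probability $\mu>0$, and let $V_c=4\mu(1-\mu)\ge2\mu$. Let $\tau$ be the total variation distance, in this cell, between the law of $\xi$ and its law given the rarer sign. Then $|\operatorname{Cov}(f,\xi)|=4\mu\tau$. By Pinsker's inequality, the mutual information of $f$ and $\xi$ in the cell is at least

$$
2\mu\tau^2\ge\frac{\operatorname{Cov}(f,\xi)^2}{4V_c}.
$$

By Cauchy–Schwarz, a round with $V\ge\epsilon$ therefore lowers $\mathcal H$ by at least $\Gamma(\xi)^2/(4V)\ge10^{-4}\theta^2V$.

For $\mu\le1/2$, the binary entropy of $\mu$ lies between $\mu$ and $\mu\log(e/\mu)$. By concavity,

$$
V/4\le\mathcal H\le V\log(e/V).
$$

So each round with $V\ge\epsilon$ multiplies $\mathcal H$ by at most $1-10^{-4}\theta^2/\log(e/\epsilon)$. Initially $\mathcal H\le1$, and $V$ never increases. Hence $V\le\epsilon$ after $\ell$ rounds. The last round gives $R(r)\le\mathbb E_D(f-r)^2\le2\epsilon$.

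*Cost for large $n$.* The number of cells is bounded in terms of $(k,L,\epsilon,\kappa)$. So there is $n_0\ge10m^2/(\alpha\epsilon)$, depending only on these parameters, such that the bracket in (8) is $O(n+\log(1/\delta))$ for $n\ge n_0$. The total number of games is then

$$
O\big(\theta^{-4}\sigma^2\epsilon^{-2}\log^2(e/\epsilon)\,(n+\log(1/\delta))\big),
$$

as claimed. The number of choices of $r$ and $c$ is also bounded in terms of these parameters, which gives the running time.

*Cost for $n<n_0$.* Here exhaustive search fits the time bound. The functions $\operatorname{sgn}(P-t)$ are signs of polynomials of degree at most three in $O(nk)$ parameters. By Warren's bound [24] their class has VC dimension $O(nk)$. We can list the class, because the existential theory of the reals is decidable.

Choose a maximal subfamily $\mathcal N$ whose members disagree pairwise with $D$-probability more than $\epsilon$. Haussler's packing bound [14] gives $\log|\mathcal N|=O(nk\log(e/\epsilon))$. Some $r\in\mathcal N$ has $\mathbb E_D(g-r)^2\le4\epsilon$.

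Return the least-squares fit to $Y$ in $\mathcal N$. The variable $(Y-r)^2-(Y-g)^2$ has mean $\Delta=\mathbb E_D(g-r)^2$. Its size is at most $8/(1-2\rho)$ and its variance is at most $16\Delta/(1-2\rho)^2$. By Bernstein's inequality, with

$$
O\Big(\frac{\log|\mathcal N|+\log(1/\delta)}{(1-2\rho)^2\epsilon}\Big) \tag{10}
$$

games, every empirical mean is within $\Delta/2+\epsilon$ of its $\Delta$ with probability at least $1-\delta$. The fit then has squared error $O(\epsilon)$. The count (10) is within the claimed bound. ∎

### 6.4 Proof of Theorem 3

Use the algorithm of Section 6.3 with the link-model value of $\theta$ and with $\ell=\lceil2500/(\theta\epsilon)^2\rceil$. Here $1/\theta\le(kL/\epsilon)^{O(1)}$. The choice of $\Pi_0$ and the verification of (7) are unchanged.

By Lemma 5, a successful round with $V\ge\epsilon$ lowers $V$ by at least $(\theta\epsilon/50)^2$. Hence $V\le\epsilon$ after $\ell$ rounds, and the last round gives $\mathbb E_D(g-r)^2\le2\epsilon$. For $n\ge n_0$ this uses $O((n+\log(1/\delta))/(\theta\epsilon)^4)$ games.

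For $n<n_0$, note that $g=\frac12\int_{-1}^1\operatorname{sgn}(g-u)\,du$. So $g$ is uniformly within $\epsilon$ of an average of $\lceil2/\epsilon\rceil$ functions of the form $\operatorname{sgn}(P-t)$. Replace $\mathcal N$ by the family of all averages of $\lceil2/\epsilon\rceil$ of its members. By convexity, one of these has squared error $O(\epsilon)$. The logarithm of the size of this family is $O(nk\epsilon^{-1}\log(e/\epsilon))$, and (10) applies with $\rho=0$. Rescaling $\epsilon$ completes the proof. ∎

### 6.5 Proof of Proposition 1

(a) Fix a set $S$ of $\lceil17\epsilon n/L\rceil$ players and put $q=|S|/n$. Then $17\epsilon/L\le q\le18\epsilon/L$ and $mq\le1/2$. Let $u$ vanish on $S$ and have independent uniform signs elsewhere. Take $w=0$ and $M=\mathbf 1_Su^\top+u\mathbf 1_S^\top$.

Call a player *exposed* if the player was a teammate of a member of $S$ in some training game. The data depend only on the signs of exposed players. Their expected number is at most $TmqL$.

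With probability at least $Lq(1-mq)\ge Lq/2$, a fresh game contains exactly one member of $S$, and that member is on the first team. Given this event, one of the member's teammates is exposed with probability at most $4L^3qT/n$. This is at most $1/2$ when $T\le n/(144L^2\epsilon)$.

If no teammate is exposed, the outcome is the sign of a sum of $L-1$ unseen signs. Each of its two values then has probability at least $1/4$. So $\mathbb ER\ge Lq/16>\epsilon$ on average over $u$, and hence for some $u$.

(b) Let $y=B_M/n^2$. Take $M$ symmetric, with diagonal entries $ny$ and with independent uniform entries from $[0,y]$ above the diagonal. By diagonal dominance $M\succeq0$, so $\|M\|_*=\operatorname{tr}M=B_M$.

The training games involve at most $2T$ teams. With probability at least $1-4T/\binom n2\ge0.8$, neither team in a fresh game is among them. The outcome is then a fair sign independent of the data. So $\mathbb ER\ge0.4$ on average over $M$, and hence for some $M$. ∎
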